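# A Dichotomy for Bottom Sets under Regular Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bottom set for a language of relational features is a single expression whose subfeatures with at most $n$ atoms are, up to renaming, exactly the features of the language with at most $n$ atoms. Železný asked when a polynomial bottom set can be constructed. I answer this for every fixed template that declares each predicate once, and every language given by finitely many connected forbidden patterns. The patterns may use two-way regular path atoms and recursively defined unary predicates. Either bottom sets can be constructed in polynomial time, from finitely many colours and comparisons of integers, or all bottom sets have $2^{\Omega(\sqrt n)}$ atoms. One kind of obstruction accounts for the second case, and the exponent $\sqrt n$ is optimal. If every type has an unconstrained unary input predicate and an unconstrained unary output predicate, it is decidable which case holds.

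## 1 Introduction

Consider features describing a railway, for instance

```
station(A),track(A,B),track(B,C),rival(A,C),terminus(C)
```

Suppose the user excludes all features in which two rival stations can be reached from each other:

$$\mathtt{bad}(X)\leftarrow \mathtt{rival}(X,Y),\ \mathtt{track}^*(X,Y),\ \mathtt{track}^*(Y,X). \tag{1}$$

The remaining features with at most $n$ atoms all fit into one expression of polynomial size that contains no excluded feature. If the last atom of (1) is deleted, every such expression needs $2^{\Omega(\sqrt n)}$ atoms.

Železný [20] called such an expression a *bottom set* and encoded its subfeatures as the models of a propositional Horn theory. He asked when a polynomial bottom set can be constructed, and announced some sufficient conditions. I give a necessary and sufficient condition for all constraints of the kind illustrated by (1).

I use the terminology of [20]. An *expression* is a finite set of atoms whose arguments are variables. It *subsumes* another expression if some substitution maps it into that expression. A *template* $\tau$ declares finitely many predicates, each once, and gives every argument place a type and a mode, input or output. An expression is *well typed* if it uses declared predicates and no variable occurs at places of two types. A *feature* is a non-empty well-typed expression in which every variable has an input and an output occurrence. A well-typed image of a feature under a substitution is again a feature.

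**Definition 1.** *Fix finitely many auxiliary unary predicates, including* `bad`. *A* path *in an expression is a sequence of moves of two kinds. A move $(s,i,j)$ goes from the $i$-th to the $j$-th argument of an atom with predicate $s$. A move $q$ stays at a variable where the auxiliary predicate $q$ holds. For a regular language $L$ of move sequences, the* path atom *$L(X,Y)$ says that some path from $X$ to $Y$ spells a word of $L$.*

*A* constraint program *$\Pi$ is a finite set of rules $q(X)\leftarrow\mathit{body}$. Here $q$ is auxiliary, and the body is a connected conjunction of template atoms, auxiliary atoms and path atoms in which $X$ occurs. An expression is* legal *if it is well typed and the least model of $\Pi$ over it contains no* `bad` *atom.*

Paths may repeat variables and cross atoms in either direction. Every expression that subsumes a legal one is legal. Since bodies are connected, disjoint unions of legal expressions are legal.

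Programs can forbid any finite set of connected patterns under subsumption. They can bound the length of input-to-output paths, require loop-freeness, and impose parity or reachability conditions. They cannot express the tree and chain conditions of [20], which are not preserved under generalization.

**Definition 2.** *A well-typed expression $\bot$ is an* $n$-bottom set *if a feature with at most $n$ atoms is legal exactly when it equals a subset of $\bot$ up to renaming.*

One may prefer to require this only of connected features. That changes the smallest size by a factor of at most $n$, because $n$ disjoint copies of a bottom set for connected features serve for all features.

The next two definitions describe the two sides of the dichotomy. Write $[m]=\{1,\dots,m\}$.

**Definition 3.** *A* rank scheme *consists of a finite set $C$ of colours, a dimension $d$ and a finite table. For each $m$ it gives an expression $\bot_m$ with variables from $C\times[m]^d$. The table decides whether $s(\ell_1,\dots,\ell_p)\in\bot_m$ from $s$, the colours of the $\ell_i$, and the outcomes of all comparisons between their coordinates.*

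**Definition 4.** *Let $g(x,\bar y)$ and $h(x,\bar y)$ be features whose common variables are $x$ and a non-empty list $\bar y$ of further distinct variables. For $S\subseteq[m]^2$ put*

$$e_S=\bigcup_{(a,b)\in S}g(x_a,\bar y_b)\ \cup\bigcup_{(a,b)\in[m]^2\setminus S}h(x_a,\bar y_b),$$

*where all other variables are fresh in each copy. The pair $(g,h)$ is a* switch *if $g\cup h$ is an illegal feature, while $e_S$ is legal for all $m$ and $S$.*

*Example 1.* In the railway example there is one type. The argument of `station` and the second argument of `track` are outputs, and all other places are inputs.

For rule (1), take the variables $(i,a)\in[m]^2$ with all unary atoms. Include $\mathtt{track}((i,a),(j,b))$ when $i\le j$, and $\mathtt{rival}((i,a),(j,b))$ when $i\ne j$. This expression is legal. To embed a legal feature, let $i$ number its strongly connected components in topological order, and let $a$ number its variables.

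Now delete the last atom of (1). Then $\mathtt{track}(x,y)$ and $\mathtt{rival}(x,y)$, each with all unary atoms added, form a switch.

The main result, Theorem 1, says that these two situations are exhaustive. A switch forces $2^{\Omega(\sqrt n)}$ atoms. In the absence of a switch, a rank scheme supplies polynomial bottom sets.

Later work on feature construction concentrated on tree-like features [14]. The closest results on bottom sets come from other areas, under other names. Countable universal structures for forbidden homomorphisms are built in [5, 11]. For finitely many forbidden patterns, Nešetřil and Tardif [17] determine when one finite structure serves for all sizes. Polynomial families are the efficient *samples* of Bodirsky, Macpherson and Thapper [4], who give sufficient conditions for them. Universal graphs for particular cycle conditions occur in game solving [6, 12], and size bounds for minor-closed classes are given in [1]. Simon [19] and Onshuus and Simon [18] describe certain homogeneous structures without the independence property by linear orders. Theorem 1 is in their spirit, since a switch is a form of that property, but it does not use their results. A bound on the number of structures does not in general yield small universal structures [10], so the main work lies in the upper bound.

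## 2 The Dichotomy Theorem

Fix $\tau$ and $\Pi$. If no feature is legal, the empty expression is a bottom set and there is no switch. Assume therefore that some feature is legal.

I first represent the language by one highly symmetric structure. I then show that, without a switch, constraints over this structure can be checked along closed walks alone. Finally I control closed walks by integer ranks.

### 2.1 Networks of Orbits

Call a finite or countable structure *oligomorphic* if its automorphism group has finitely many orbits on $m$-tuples for every $m$. I use two published facts about finite relational signatures.

- **(F1)** [3] Let $\mathcal K$ be a class of finite structures definable in monadic second-order logic (MSO), whose complement is closed under homomorphisms. Then there are finitely many oligomorphic structures such that $\mathcal K$ consists of the finite structures with a homomorphism to one of them.
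- **(F2)** [2] Every oligomorphic structure is homomorphically equivalent to an oligomorphic structure in which each orbit of tuples is definable by an existentially quantified conjunction of atoms and equations.

Given a structure $B$, a *formula* will mean a feature together with some equations between its variables, and with each variable *coloured* by an orbit of elements of $B$. A *solution* maps the variables to $B$ and satisfies the atoms and equations. It is *coloured* if it sends every variable into its colour. A formula with designated free variables *defines* a relation $R$ if $R$ is the projection of its solutions and also the projection of its coloured solutions.

**Lemma 1.** *There is an oligomorphic structure $B$ with the following properties.*

1. *Every finite set of atoms of $B$ is legal, and every legal feature has a solution in $B$.*
2. *Every orbit of tuples is defined by a formula. No equations are needed if its tuples have distinct entries.*

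*Proof.* Consider the finite structures whose atoms form a legal expression. This class is MSO-definable: one asserts well-typedness and the existence of auxiliary predicates that are closed under the rules and leave `bad` empty. So (F1) applies. The class is closed under disjoint unions, so one of the resulting structures, say $B_0$, receives a homomorphism from every member.

Let $B_1$ be the substructure on those elements of $B_0$ that occur in a finite feature contained in $B_0$. This set is invariant, so $B_1$ is oligomorphic. Every legal feature maps to $B_1$, because its image in $B_0$ is a feature. Apply (F2) to $B_1$ to obtain $B$. Property 1 follows.

Take a definition of an orbit $O$ from (F2). If the tuples of $O$ have distinct entries, eliminate its equations by substitution. The definition has a solution $s$ in $B_1$, and the values of $s$ all occur in one finite feature $f\subseteq B_1$. Attach a fresh copy of $f$ to each variable $v$, identifying $v$ with the copy of $s(v)$. The atoms now form a feature, and there is still a solution in $B_1$, hence in $B$. The solutions project to a non-empty invariant subset of $O$, which must be $O$. Colour the variables according to one solution. Its images under automorphisms are coloured solutions and cover $O$. □

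Let $\Gamma$ be the automorphism group of $B$. The least model of $\Pi$ over $B$ is $\Gamma$-invariant and contains no `bad` atom. Relations and maps are composed from left to right. A *fixed point* of a binary relation is a pair $(b,b)$ in it.

**Definition 5.** *A* link *is a non-empty composition of orbits of pairs of tuples. A* sort *is a quotient $O/E$, where $O$ is an orbit of tuples and $E$ is an equivalence relation on $O$ that is a link.*

*A* network *has finitely many variables, each with a sort, and finitely many constraints. A constraint consists of a list of distinct variables and one $\Gamma$-orbit on the product of their sorts. A* solution *assigns values to the variables so that all constraints hold.*

*A* walk *is a sequence $x_0,\alpha_1,x_1,\dots,\alpha_p,x_p$ in which $x_{i-1}$ and $x_i$ are variables, possibly equal, of the constraint $\alpha_i$. Its* value *is the composition of the projections of the $\alpha_i$ to $(x_{i-1},x_i)$. A network is* coherent *if the value of every closed walk has a fixed point.*

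Every orbit is a sort, with $E$ the equality relation. The group $\Gamma$ is transitive on each sort. Hence $uu^{-1}$ contains the identity on the initial sort whenever $u$ is the value of a walk. Rotating or reversing a closed walk does not affect whether its value has a fixed point.

**Lemma 2.** *There is $k\ge2$, computable from $\Pi$, with the following property. A network is solvable provided that every set $Z$ of at most $k$ variables has an assignment $s$ such that*

1. *$s$ satisfies the projection of every constraint to its variables in $Z$;*
2. *$(s(x),s(y))$ lies in the value of every walk from $x$ to $y$, for all $x,y\in Z$.*

*Proof.* First rewrite the rules so that they can be matched in the presence of equations. Allow paths to cross equations without spelling a move. Give each argument place in a rule body its own variable. Join places that held the same variable by path atoms that use only equations. The rewritten rules have the same meaning over $B$. Choose $k\ge 2$ to bound the number of variables plus twice the number of path atoms in every rewritten body.

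Represent each network variable of sort $O/E$ by a tuple of *ports* ranging over $O$. A constraint $\alpha$ then becomes the relation on ports that holds for all choices of representatives. This relation is obtained from one orbit by composing with the links $E$ of the variables involved. Gluing formulas from Lemma 1 gives a formula $d_\alpha$ that defines it. Call $d_\alpha$ a *block*. Its variables other than ports are private.

Let $F$ be the union of the blocks, and obtain $F'$ by identifying equated variables. Identified variables have the same colour, and hence the same type, so $F'$ is a feature. Declare an auxiliary predicate true at a variable when it is true in $B$ on that variable's colour. It suffices to show that this interpretation is closed under the rules. Then $F'$ is legal, so it has a solution in $B$, and this solves the network.

A match of a body in $F'$ lifts to a match of the rewritten body in $F$. Choose a path for each path atom. Let $Z$ consist of the network variables that own either a port in the image of the match, or the first or last port of a chosen path. Then $|Z|\le k$. Take $s$ as in the hypothesis and fix representatives of its values. By condition 1, every block has a coloured solution $h_\alpha$ agreeing with these representatives.

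Send matched ports to their fixed values, and matched private variables to their values under $h_\alpha$. This preserves colours and auxiliary atoms. It preserves template atoms because each lies in one block.

Consider a chosen path. If it meets no port, it lies in one block and is carried to $B$ by $h_\alpha$. Otherwise the same applies to its parts before the first port and after the last port. Cut the middle part at every port. Each piece lies in a block, so the pieces trace a walk $x_0,\alpha_1,\dots,x_p$ of the network. By condition 2 there are values along this walk that start at $s(x_0)$, end at $s(x_p)$, and satisfy every step. Choose representatives for them, keeping the fixed ones at the ends and making the same choice whenever $x_{i-1}=x_i$. Each consecutive pair extends to a coloured solution of $d_{\alpha_i}$, which carries the $i$-th piece to $B$. The images concatenate to a path spelling the required word.

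Thus the body holds in $B$, and so does the head. Since colours were preserved, the head holds in $F'$. □

Apply Lemma 2 to two constraints on the same list of variables. It gives the following.

> **(H)** Two tuples of $B$ lie in the same orbit if all their corresponding subtuples of length at most $k$ do.

Indeed, the restrictions of the first tuple satisfy both conditions of the lemma, so the two orbits meet.

Call $B$ *small* if $\Gamma$ has $2^{O(m\log m)}$ orbits on $m$-tuples. The next lemma adapts the usual counting argument for homogeneous structures; compare Macpherson [15].

**Lemma 3.** *If $B$ is not small, there is a switch with $|\bar y|<k$.*

*Proof.* A family of functions $X\to[q]$ *shatters* $X'\subseteq X$ if two distinct values can be specified at each point of $X'$ so that every choice between them extends to a member of the family. By Natarajan's lemma [16], a family that shatters no set of more than $D$ points has at most $(|X|q^2)^D$ members.

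Fix an $m$-tuple $\bar a$. Let $X$ consist of the tuples of between $1$ and $k-1$ distinct elements of $\bar a$. Every element $b$ outside $\bar a$ gives a function on $X$, sending $\bar y$ to the orbit of $(b,\bar y)$. By (H), this function determines the orbit of $(\bar a,b)$. If the sizes of shattered sets are bounded independently of $\bar a$, each orbit of $m$-tuples has polynomially many extensions by one entry. Then $B$ is small.

So the shattered sets are unbounded. There are finitely many orbits of tuples of length at most $k$. Hence there are two distinct orbits $\varphi,\psi$ such that, for every $m$, some tuples $\bar y_1,\dots,\bar y_m$ are shattered with the values $\varphi,\psi$ at every point. The tuples in these orbits have distinct entries. Let $g,h$ be equation-free formulas defining them. Taking $m=2$ shows that $\varphi$ and $\psi$ give each free variable the same colour, so $g\cup h$ is a feature. It has no solution and is therefore illegal. Every $e_S$ has a solution and is therefore legal. □

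### 2.2 Reduction to Closed Walks

A rule body may contain many interlocking cycles. The next lemma shows that, when $B$ is small, it is enough to inspect one closed walk at a time. Consistency along closed walks is known from finite-domain constraint satisfaction [13], and the use of large girth goes back to arguments such as those in [9]. I need the following fact [8]: for every prescribed girth there is $\delta>0$ such that, for all large $m$, some bipartite graph of at least that girth has $m$ vertices and at least $m^{1+\delta}$ edges.

**Lemma 4.** *If $B$ is small, every coherent network is solvable.*

*Proof.* **Reduction to arrows.** An *arrow* is a binary constraint that is the graph of a $\Gamma$-equivariant map. Such a map between sorts is onto. Replace each constraint by a new variable, whose sort is the orbit of one list of representatives of a tuple in the constraint. Add arrows from it to the variables of the constraint. Passing through the new variable has the same value as the old step. So solvability and coherence are unchanged, and I may assume that all constraints of the network $N$ are arrows.

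The *height* of a sort is its number of invariant equivalence relations. It is finite, and a non-injective arrow leads to a sort of strictly smaller height. I use induction on the largest height in $N$, and then on the number of variables attaining it. The empty network is solvable. Let $o$ be a variable of largest height, with sort $D$.

If a bijective arrow joins $o$ to another variable, use it to merge the two. Any further arrow between them becomes an equivariant self-map with a fixed point, by coherence. It is therefore the identity and can be dropped. The merged network is coherent, and induction applies.

Otherwise no arrow enters $o$, and the arrows leaving $o$ are non-injective. Two such arrows with the same target agree at one point, by coherence, and hence everywhere. So let $f_1,\dots,f_d$ be these arrows, with distinct targets $y_1,\dots,y_d$. If $d=0$, delete $o$ and use induction. Assume $d\ge1$.

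**Removing $o$.** Let $\kappa_i=f_if_i^{-1}$ be the kernel of $f_i$. There are finitely many invariant binary relations on $D$. So for some $t\ge1$, the relation $(\kappa_i\kappa_j)^t$ equals the join $\kappa_i\vee\kappa_j$ for all $i,j$.

On representatives, $\kappa_i$ is the link $\sigma E_i\sigma^{-1}$. Here $E_i$ is the equivalence of the sort of $y_i$, and $\sigma$ is the orbit of a pair of representatives related by $f_i$. Consequently $D/(\kappa_i\vee\kappa_j)$ is a sort, and its height is smaller than that of $D$.

Delete $o$. For every $i<j$, add a variable $z_{ij}$ of this sort, with the induced arrows from $y_i$ and $y_j$. Call the result $N'$. A passage from $y_i$ through $z_{ij}$ to $y_j$ has a value containing $f_i^{-1}f_j$, which is the value of the passage through $o$. Hence $N'$ is coherent, and by induction it is solvable.

Let $N_j$ be $N'$ with the additional constraint

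$$\alpha_j=\{(f_1(a),\dots,f_j(a)) : a\in D\}$$

on $(y_1,\dots,y_j)$. The network $N_1$ is solvable, and a solution of $N_d$ gives a solution of $N$. Moreover,

$$\text{every walk in }N_j\text{ from }y_i\text{ to }y_{i'}\text{ has a value containing }f_i^{-1}f_{i'}. \tag{2}$$

To see this, note that the value contains that of a walk in $N$ with the same ends. Close that walk through $o$. By coherence its value meets the single orbit $f_i^{-1}f_{i'}$, and by invariance it contains that orbit.

**Restoring $o$.** Suppose that $N_{j-1}$ is solvable and $N_j$ is not. Put $L=2dt+1$. Take a bipartite graph $H$ with $m$ vertices, at least $m^{1+\delta}$ edges, and girth greater than $k+kL$.

Give each left vertex a copy of $(y_1,\dots,y_{j-1})$, and each right vertex a copy of $y_j$. For a set $S$ of edges, form a network $H_S$ as follows. On each edge in $S$ put the constraint $\alpha_j$. On each other edge put a copy of $N_{j-1}$, whose remaining variables are private to that edge.

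I claim that every $H_S$ is solvable. In a solution, the values on an edge satisfy $\alpha_j$ exactly when the edge lies in $S$, because $N_j$ is unsolvable. The claim therefore gives at least $2^{m^{1+\delta}}$ orbits on tuples of length $O(m)$. This contradicts smallness and completes the induction.

To prove the claim, I check the conditions of Lemma 2 for a set $Z$ of at most $k$ variables. Start with the subgraph $T$ consisting of the vertices and edges that own these variables, together with the ends of those edges. Call a path of $H$ an *ear* if it joins two distinct vertices of $T$ and has no edge or interior vertex in $T$. While there is an ear of length at most $L$, add it to $T$. The girth prevents a cycle during the first $k$ additions, so each addition joins two components. The process thus stops after fewer than $k$ additions, and $T$ is a forest.

The network on each edge is solvable. The possible values at a vertex form one orbit, namely $\alpha_{j-1}$ on the left and the sort of $y_j$ on the right. By applying automorphisms, I can therefore fit solutions together along $T$. At an isolated vertex, choose any value in its orbit. For each vertex $w$ of $T$, choose $a_w\in D$ whose images under the relevant $f_i$ are the values at $w$. Put

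$$\Theta=\bigcap_{i<j}(\kappa_i\vee\kappa_j).$$

For adjacent vertices $w,w'$ of $T$, the elements $a_w,a_{w'}$ are $\Theta$-equivalent. On an edge in $S$ this follows from $\alpha_j$, and on any other edge from the variables $z_{ij}$. Move the solutions on the components of $T$ by automorphisms so that all the $a_w$ are $\Theta$-equivalent. Let $s$ be the resulting assignment.

Condition 1 holds for constraints on edges of $T$. Any other edge has at most one end in $T$, and the values there extend to a solution on that edge. So condition 1 holds throughout.

For condition 2, cut a walk at every variable assigned by $s$. Steps on edges of $T$ are satisfied. Each remaining piece runs outside $T$, from a variable at a vertex $w$ of $T$ to a variable at a vertex $w'$ of $T$. Suppose the vertex variables it visits are copies of $y_{i_0},\dots,y_{i_p}$, in this order. By (2), its value contains

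$$f_{i_0}^{-1}\,\kappa_{i_1}\cdots\kappa_{i_{p-1}}\,f_{i_p}.$$

It suffices to show that the middle product contains $(a_w,a_{w'})$. If $w=w'$, this holds because kernels are reflexive. If $w\ne w'$, the route of the piece contains an ear longer than $L$. The interior of that ear contains $dt$ disjoint pairs, each a left vertex followed by a right vertex. So for some $i<j$, the middle product has $(\kappa_i\kappa_j)^t$ as a subsequence. As all factors are reflexive, the product contains $\kappa_i\vee\kappa_j$, and hence $\Theta$. This proves the claim. □

### 2.3 Ranks

I now define a rank scheme. Its coordinates resemble progress measures for parity games [12], except that equality of two coordinates also carries information.

Let $\mathcal R$ be the finite monoid of all invariant binary relations on $B$, with identity $1$. For $\varepsilon\in\mathcal R$, form a directed graph on $B\times\mathcal R$ with the edges

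$$(a,\rho)\to(b,\rho\sigma)\quad\text{for }(a,b)\in\sigma\in\mathcal R,\qquad\qquad (a,\varepsilon)\to(a,1).$$

Write $\leadsto_\varepsilon$ for reachability in this graph. It is an invariant quasi-order. Induction along a directed path shows that

$$(a,1)\leadsto_\varepsilon(b,\rho)\quad\text{implies}\quad(a,b)\in\varepsilon^i\rho\ \text{ for some }i\ge0. \tag{3}$$

The colours of the scheme are the orbits of elements of $B$. A variable $\ell$ has a coordinate $\ell[\varepsilon,\rho]$ for each pair in $\mathcal R^2$, and one further coordinate, its *index*. An atom belongs to $\bot_m$ if it has a *witness*. This is a map $a$ from its variables to $B$ that respects colours, makes the atom true, and satisfies

$$(a(\ell),\rho)\leadsto_\varepsilon(a(\ell'),\rho')\ \Longrightarrow\ \ell[\varepsilon,\rho]\le\ell'[\varepsilon,\rho'], \tag{4}$$

$$\ell[\varepsilon,\rho]=\ell'[\varepsilon,\rho']\ \Longrightarrow\ (a(\ell),\rho)\leadsto_\varepsilon(a(\ell'),\rho') \tag{5}$$

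for all variables $\ell,\ell'$ of the atom and all $\varepsilon,\rho,\rho'$. The existence of a witness depends only on the predicate, the colours and the comparisons. So this is a rank scheme.

Choose one witness for each atom, and use its orbit as a constraint on the variables of that atom. This gives a network $U_m$.

**Lemma 5.** *Let $\ell,\ell'$ belong to one constraint of $U_m$, with projection $\sigma$ to $(\ell,\ell')$. Let $p$ be the value of a walk from $\ell$ to $\ell'$, and $p'$ the value of a walk back. If $\varepsilon$ is the idempotent power of $pp'$, then $\sigma\subseteq p\cup\varepsilon p$.*

*Proof.* Apply (4) along the two walks repeatedly, and then to an edge of the form $(b,\varepsilon)\to(b,1)$. This gives

$$\ell[\varepsilon,1]\le\ell'[\varepsilon,p]\le\ell[\varepsilon,pp']\le\dots\le\ell[\varepsilon,\varepsilon]\le\ell[\varepsilon,1].$$

All these numbers are equal. By (5) and (3), the witness pair for $(\ell,\ell')$ lies in $p\cup\varepsilon p$. By invariance, so does its orbit $\sigma$. □

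**Lemma 6.** *If $B$ is small, then $U_m$ is coherent for every $m$.*

*Proof.* Let $w$ be the value of a closed walk, and let $\varepsilon$ be its idempotent power. For $j\ge|\mathcal R|$ one has $\varepsilon w^j=w^j$. Lemma 5, with $\ell=\ell'$, $p=w^j$ and $p'=w$, shows that these powers $w^j$ have fixed points.

Suppose $U_m$ is not coherent. Take a closed walk whose value has no fixed point, and repeat it the largest number of times for which this remains true. The resulting walk has a value $\sigma_1\cdots\sigma_r$ without a fixed point, while all its higher powers have one. Here the $\sigma_i$ are the values of the steps, $r\ge2$, and indices are cyclic.

Choose links $u_i\supseteq\sigma_i$ such that $u_1\cdots u_r$ has no fixed point, with $(u_1,\dots,u_r)$ maximal under coordinatewise inclusion. Put $v_i=u_{i+1}\cdots u_{i-1}$. I first show that, for each $i$,

$$u_iu_i^{-1}u_iv_i\quad\text{or}\quad u_iv_iv_i^{-1}v_i\quad\text{has no fixed point.} \tag{6}$$

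Write $u=u_i$ and $v=v_i$. The relations $u$ and $v^{-1}$ are disjoint. For $S\subseteq[M]^2$, join variables $x_a$ and $y_b$ by a fresh chain of binary orbit constraints, with value $u$ if $(a,b)\in S$ and value $v^{-1}$ otherwise. If all these networks were solvable, there would be $2^{M^2}$ orbits of $2M$-tuples. By smallness, one of them is unsolvable for large $M$. By Lemma 4, it has a closed walk whose value has no fixed point.

A shortest such walk has no stationary step and, read cyclically, never reverses a step. The network is a subdivision of $K_{M,M}$, so the walk consists of at least four whole chains. It gives a cyclic word of even length at least four whose product has no fixed point. The letters are taken alternately from $\{u,v^{-1}\}$ and $\{v,u^{-1}\}$.

Call $u,v$ positive and their inverses negative. Adjacent letters of opposite sign are mutually inverse. Deleting such a pair can only shrink the product. A word of length at least four with constant sign is, up to rotation and reversal, $(uv)^j$ with $j\ge2$, and this has a fixed point. So pairs can be deleted until the length is four. If two of the four letters are positive, the word cancels completely and has a fixed point. Up to reversal, exactly three letters are therefore positive. This is (6).

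Next I show that $v_iv_i^{-1}v_i=v_i$ for some $i$. Suppose the second alternative of (6) holds for some $i$. Then $u_{i+1}$ may be replaced by the link $v_iv_i^{-1}u_{i+1}$, which contains it. By maximality the two are equal, and the identity follows.

Otherwise the first alternative holds for every $i$. The inserted factor $u_iu_i^{-1}$ can be attached to either neighbour, so maximality gives

$$u_iu_i^{-1}u_i=u_i,\qquad u_{i-1}u_iu_i^{-1}=u_{i-1}\qquad\text{for all }i.$$

Repeated use of the second identity gives $v_1v_1^{-1}=u_2u_2^{-1}$. The first then gives $v_1v_1^{-1}v_1=v_1$.

Fix $i$ with $v_iv_i^{-1}v_i=v_i$. The closed walk without its $i$-th step has value $p=\sigma_{i+1}\cdots\sigma_{i-1}\subseteq v_i$. Apply Lemma 5 to this walk and its reverse. Every $(pp^{-1})^jp$ is contained in $v_i$, so $\sigma_i^{-1}\subseteq v_i$. Then $u_iv_i\supseteq\sigma_i\sigma_i^{-1}$ has a fixed point, a contradiction. □

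The main result now follows.

**Theorem 1.** *For every template $\tau$ and constraint program $\Pi$, exactly one of the following holds. All constants depend on $\tau$ and $\Pi$.*

- **(A)** *There is no switch. There are a rank scheme and a constant $c$ such that every $\bot_m$ is legal and $\bot_{cn}$ is an $n$-bottom set for every $n$. In particular, $n$-bottom sets can be constructed in time polynomial in $n$.*
- **(B)** *There is a switch, and every $n$-bottom set has $2^{\Omega(\sqrt n)}$ atoms.*

*Proof.* Suppose there is no switch. By Lemma 3, $B$ is small. By Lemmas 6 and 4, every $U_m$ is solvable. Thus $\bot_m$ maps to $B$, so it and all its subsets are legal.

Let $f$ be a legal feature with at most $n$ atoms, and let $a$ be a solution of $f$ in $B$. For each $\varepsilon$, pull $\leadsto_\varepsilon$ back along $a$ to a quasi-order on $Var(f)\times\mathcal R$. Number its equivalence classes along a linear extension. Give the variable $x$ the colour of $a(x)$, a unique index, and the number of $(x,\rho)$ as its coordinate $[\varepsilon,\rho]$. All these numbers are at most $cn$, where $c$ is $|\mathcal R|$ times the largest arity. The labelling is injective, and $a$ witnesses every atom of $f$. Hence $f$ is a subset of $\bot_{cn}$ up to renaming. The scheme is fixed, so its table lists $\bot_{cn}$ in polynomial time.

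Now suppose that $(g,h)$ is a switch, and let $\bot$ be an $n$-bottom set with $n\ge|g|+|h|$. Put $m=\lfloor\sqrt{n/(|g|+|h|)}\rfloor$. Each of the $2^{m^2}$ legal features $e_S$ embeds in $\bot$. Choose one embedding for each.

Suppose the embeddings for two different sets $S$ agree on all $x_a$ and $\bar y_b$. At a pair where the sets differ, they combine to map $g\cup h$ into $\bot$. The image is an illegal feature with at most $n$ atoms, which is impossible. Therefore

$$|Var(\bot)|^{\,m(1+|\bar y|)}\ge2^{m^2}.$$

Since arities are bounded, $|\bot|=2^{\Omega(\sqrt n)}$. □

*Example 2.* In the railway template, use the single rule forbidding closed forward `track` paths of odd length. A feature is then legal exactly when each strongly connected component of its tracks is bipartite. A rank scheme uses two colours, a rank and an index. It allows a track when the rank increases, or when the rank stays equal and the colour changes. It allows all other atoms. So this language is in case (A).

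Suppose instead that only closed forward paths of length three are forbidden. Let $g$ be a track from $x$ to $y$, and let $h$ be a path of two tracks from $y$ to $x$, with all unary atoms added to both. This is a switch. The weaker restriction thus puts the language in case (B).

## 3 Sharpness and Decidability

Two further matters are whether the gap in Theorem 1 can be widened, and whether its two cases can be told apart mechanically.

### 3.1 The Size of the Gap

**Theorem 2.** *There are a template and a one-rule program whose smallest $n$-bottom sets have $2^{\Theta(\sqrt n)}$ atoms.*

*Proof.* Take the predicates `hasCar(C)`, `loads(C,L)`, `unloads(C,L)` and `box(L)`, where `C` and `L` have different types. The inputs are the first places of the binary predicates and the place of `box`. The rule is

$$\mathtt{bad}(C)\leftarrow\mathtt{loads}(C,L),\ \mathtt{unloads}(C,L).$$

Each binary atom forms a feature with the two unary atoms, and these two features form a switch. This gives the lower bound.

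For the upper bound put $t=\lceil\sqrt{2n}\rceil$. Take $4^t$ variables of each type, with their unary atoms. On each car–load pair put one of the two binary atoms, independently and uniformly at random. The result is legal.

Fix at most $t$ variables of one type, and prescribe a binary predicate for each. The number of variables of the other type that meet this demand is binomial with mean at least $2^t$. By Chernoff's bound, it is below $2^{t-1}$ with probability at most $\exp(-2^{t-3})$. There are $2^{O(t^2)}$ demands. So for large $n$, some outcome meets every demand with more than $2n$ variables.

A graph with at most $n$ edges has no subgraph of minimum degree above $t$. Hence the variables of a legal feature with at most $n$ atoms can be ordered so that each has at most $t$ earlier neighbours. Embed them greedily in that order. □

This template is hierarchical in the sense of [20]. A hierarchical template therefore does not guarantee polynomial bottom sets once a single pattern may be forbidden.

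### 3.2 Deciding the Dichotomy

Call $\tau$ *open* for $\Pi$ if every type has a unary input predicate and a unary output predicate that $\Pi$ does not mention. Adding such atoms turns every non-empty well-typed expression into a feature without affecting its legality. The railway template is open for the rules of Examples 1 and 2.

**Theorem 3.** *Given a constraint program and a template open for it, it is decidable which case of Theorem 1 holds.*

*Proof.* In case (B), the structure $B$ cannot be small, since the construction for case (A) uses only smallness. By Lemma 3, it suffices to decide whether there is a switch with $|\bar y|<k$.

Using automata for its path atoms, translate $\Pi$ into a Datalog program. Let $K$ bound the number of variables in a rule. Unfolding a derivation of `bad` shows that every well-typed illegal expression is subsumed by an illegal expression of treewidth less than $K$.

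First, one fixed set $S_0$ suffices in Definition 4. Find by search a finite square $0$–$1$ matrix $S_0$ with the following property. Every pattern on at most $K$ rows occurs in more than $K$ columns, and likewise with rows and columns exchanged. A large random matrix has this property.

If an expression of treewidth less than $K$ subsumes some $e_S$, it also subsumes $e_{S_0}$. To see this, descend through a tree decomposition. Maintain an entry-preserving injection into $S_0$ of the at most $K$ rows and $K$ columns of $S$ touched by the image of the current bag. The property of $S_0$ allows each extension. Atoms involving only $x_a$, or only $\bar y_b$, are also preserved, because every row and column of $S_0$ contains both values. Consequently all $e_S$ are legal exactly when $e_{S_0}$ is.

The expression $e_{S_0}$ consists of a fixed number of copies of $g$ and $h$. So being a switch is effectively expressible in MSO, on the structure that records $g$ and $h$ in separate relations and marks $x,\bar y$.

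Second, if there is a switch $(g,h)$ with $|\bar y|<k$, there is one of treewidth less than $K+k$. Map an illegal expression of treewidth less than $K$ into $g\cup h$. For each of the at most $k$ common variables, identify all its preimages. Put an atom into $g'$ if its image lies in $g$, and into $h'$ otherwise. Add the unmentioned unary atoms to all variables of each part, and to all common variables in both parts. Then $g'\cup h'$ is an illegal feature. Apart from the added atoms, each $e_S$ built from $(g',h')$ subsumes the one built from $(g,h)$. So $(g',h')$ is a switch.

Satisfiability of MSO on finite structures of bounded treewidth is decidable [7], which completes the proof. □

Theorem 1 does not need openness, but I do not know whether Theorem 3 holds without it. Theorem 1 provides a construction algorithm for each fixed language in case (A); I make no claim about the cost of finding its table from $\Pi$. The exact growth of bottom sets for individual languages in case (B) also remains open.

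## References

1. P. Bastide, L. Esperet, C. Groenland, C. Hilaire, C. Rambaud and A. Wesolek. Faithful universal graphs for minor-closed classes. arXiv:2504.19582.
2. M. Bodirsky. Cores of countably categorical structures. *Logical Methods in Computer Science* 3(1), 2007.
3. M. Bodirsky, S. Knäuer and S. Rudolph. Datalog-expressibility for monadic and guarded second-order logic. *ICALP*, 2021.
4. M. Bodirsky, H. D. Macpherson and J. Thapper. Constraint satisfaction tractability from semi-lattice operations on infinite sets. *ACM Transactions on Computational Logic* 14(4), 2013.
5. G. Cherlin, S. Shelah and N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Advances in Applied Mathematics* 22, 1999.
6. T. Colcombet, N. Fijalkow, P. Gawrychowski and P. Ohlmann. The theory of universal graphs for infinite duration games. *Logical Methods in Computer Science* 18(3), 2022.
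7. B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation* 85, 1990.
8. P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics* 11, 1959.
9. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28, 1998.
10. H. Hatami and P. Hatami. The implicit graph conjecture is false. *FOCS*, 2022.
11. J. Hubička and J. Nešetřil. Universal structures with forbidden homomorphisms. arXiv:0907.4079.
12. M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.
13. M. Kozik. Weak consistency notions for all the CSPs of bounded width. *LICS*, 2016.
14. O. Kuželka and F. Železný. Block-wise construction of tree-like relational features with monotone reducibility and redundancy. *Machine Learning* 83, 2011.
15. H. D. Macpherson. Infinite permutation groups of rapid growth. *Journal of the London Mathematical Society* 35, 1987.
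16. B. K. Natarajan. On learning sets and functions. *Machine Learning* 4, 1989.
17. J. Nešetřil and C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B* 80, 2000.
18. A. Onshuus and P. Simon. Dependent finitely homogeneous rosy theories. Preprint, 2021.
19. P. Simon. NIP ω-categorical structures: the rank 1 case. *Proceedings of the London Mathematical Society* 125, 2022.
20. F. Železný. Tractable construction of relational features. Czech Technical University in Prague.
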